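# Elementary Proofs of the Murota–Shioura Theorems on M₂- and L₂-convex Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, integral convexity, exchange property, submodularity.

## Abstract

Murota and Shioura proved that M₂♮-convex and L₂♮-convex functions are integrally-convex, and that the functions belonging to both classes are exactly the separable-convex ones. We give short proofs of these theorems for real-valued functions with arbitrary effective domains. The proofs start from the defining inequalities and use no theorem of matroid theory or discrete convex analysis. The characterization of separable convexity is proved independently of the other two theorems. It extends to a sum of finitely many M♮-convex functions that is also a convolution of finitely many submodular functions.

## 1 Introduction

Convexity can be carried over to the integer lattice in several ways. Miller [7] compares a function on a segment with its values at nearby lattice points. Favati–Tardella [2] convexify the function on each unit cube and ask that the pieces form a convex function. Murota's M-convexity and L-convexity [11] are defined by an exchange inequality and by submodularity.

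Murota–Shioura [12] determined how these notions are related. Their main results are the following (Theorems 3.9, 3.12 and 3.17 of [12]).

- **(A)** The sum of two M♮-convex functions is integrally-convex.
- **(B)** The convolution of two L♮-convex functions is integrally-convex, provided that it does not take the value $-\infty$.
- **(C)** A function is both such a sum and such a convolution if and only if it is separable-convex.

Their proofs draw on a good deal of theory. Statement (A) is derived from the integrality of the intersection of two base polyhedra [1] and the local optimality criterion for M-convex functions. Statement (B) is derived from an explicit formula for the convex closure of an L-convex function. Statement (C) uses (A), (B), the M-convex intersection theorem, and the polyhedral description of generalized polymatroids.

The results are also treated in the monograph [11, Chapter 8]. Moriguchi–Murota [8] gave another proof of (C) for sets, through a polyhedral description of L₂-convex sets. The passage from sets to functions in [9, Section 2.3] again relies on the structure of sets of minimizers.

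In this paper we prove (A), (B) and (C) without any of these tools (Theorems 3.3, 3.4 and 3.6). A sum-of-squares argument gives a two-point criterion for integral convexity. With this criterion, (A) reduces to the fact that two subspaces of dimension at least $k/2$ in a space of dimension $k-1$ meet nontrivially. Statement (B) reduces to rounding two half-integral vectors in opposite directions. Statement (C) follows from a single chain of inequalities showing that the function is modular. We assume only Jensen's inequality, compactness, linear algebra, and the linear programming duality that relates the two usual formulas for the local convex extension.

Several ingredients have precedents.

- The criterion (Lemma 4.2) is a variant of the midpoint characterization of integral convexity in [2] and [10, Appendix A]. Replacing distant pairs in a convex combination is also the method of [13, Theorem 2.1], and the sum of squares is a standard potential for such arguments.
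- The dimension count is analogous to the rank count in the iterative proof of the integrality of matroid intersection [5]. Here it is obtained from the exchange inequality, without tight sets.
- Rounding in opposite directions appears in [12, Section 5.3], at arbitrary real points. We need it only at midpoints. The midpoint inequality (Lemma 4.6) is due to Fujishige–Murota [3], and we include a proof.
- The vectors $a,b$ in Section 4.5 are modelled on those in [12, Lemma 5.7]. For inequalities of the type in Theorem 3.2, see [4, 6] and [12, Section 5.1].

Section 2 fixes the definitions, Section 3 states the theorems, and Section 4 contains the proofs.

## 2 Definitions on Discrete Convexity

Let $V$ be a nonempty finite set. Functions on $\mathbf Z^V$ take values in $\mathbf R\cup\{+\infty\}$, and $\operatorname{dom} f$ is the set, possibly empty, on which $f$ is finite. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, $\chi_v$ for a unit vector, and $\mathbf 1=\chi_V$. The operations $\wedge,\vee,\lfloor\cdot\rfloor,\lceil\cdot\rceil$ act componentwise, and $\|\cdot\|$ is the Euclidean norm. We put
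$$[a,b]=\{x\in\mathbf R^V\mid a\le x\le b\},\qquad \mathrm N_0(x)=[\lfloor x\rfloor,\lceil x\rceil]\cap\mathbf Z^V .$$

A *distribution* $\mu$ is a probability measure on $\mathbf Z^V$ with finite support. Its mean is $m(\mu)$, and $\mathrm E_\mu f$ is the expectation of $f$. The *local convex extension* of $f$ is
$$\tilde f(x)=\min\{\mathrm E_\mu f\mid \operatorname{supp}\mu\subseteq \mathrm N_0(x),\ m(\mu)=x\}\qquad(x\in\mathbf R^V).\tag{2.1}$$
By linear programming duality,
$$\tilde f(x)=\sup\{\ell(x)\mid \ell\text{ is affine and }\ell\le f\text{ on }\mathrm N_0(x)\}.\tag{2.2}$$
Clearly $\tilde f=f$ on $\mathbf Z^V$. We shall use the implication
$$\|y-z\|_\infty\le1\ \ (\forall y,z\in\operatorname{supp}\mu)\quad\Longrightarrow\quad\operatorname{supp}\mu\subseteq \mathrm N_0(m(\mu)).\tag{2.3}$$
It holds because each coordinate is either constant on the support or takes two consecutive values with the mean strictly between them. By (2.3), the graph of $\tilde f$ over a closed integral unit cube $C$ is the lower boundary of the polytope spanned by the points $(y,f(y))$, $y\in C\cap\operatorname{dom}f$. Hence $\tilde f$ is lower semicontinuous.

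A function $f$ is *integrally-convex* if $\tilde f$ is convex. It is *convex-extendible* if it is the restriction of a closed convex function on $\mathbf R^V$. It is *discretely-convex* if
$$\min\{f(w)\mid w\in \mathrm N_0(\alpha y+(1-\alpha)z)\}\le\alpha f(y)+(1-\alpha)f(z)\qquad(y,z\in\operatorname{dom}f,\ 0\le\alpha\le1).$$

A function $h$ is *M-convex* if it has the following property.

**(M-EXC)** For $y,z\in\operatorname{dom}h$ and $u$ with $y(u)>z(u)$, there is $v$ with $y(v)<z(v)$ such that
$$h(y-\chi_u+\chi_v)+h(z+\chi_u-\chi_v)\le h(y)+h(z).$$

For $x\in\mathbf R^V$ put $\hat x=(-\sum_{v}x(v),\,x)$, where the new coordinate has index $0$. The *lift* of $f$ is the function on $\mathbf Z\times\mathbf Z^V$ that equals $f(y)$ at $\hat y$ and $+\infty$ at all other points. A function is *M♮-convex* if its lift is M-convex. It is *M₂♮-convex* if it is the sum of two M♮-convex functions.

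A function $f$ is *submodular* if $f(y\wedge z)+f(y\vee z)\le f(y)+f(z)$ for all $y,z$, and *supermodular* if the reverse inequality always holds. It is *L♮-convex* if
$$f^0(x_0,x)=f(x-x_0\mathbf 1)$$
is submodular on $\mathbf Z\times\mathbf Z^V$. In that case $f$ itself is submodular. The *convolution* of $f_1,\dots,f_k$ is
$$(f_1\Box\cdots\Box f_k)(x)=\inf\Big\{\sum_j f_j(x_j)\ \Big|\ x_j\in\mathbf Z^V,\ \sum_j x_j=x\Big\}.$$
A function into $\mathbf R\cup\{+\infty\}$ is *L₂♮-convex* if it is the convolution of two L♮-convex functions. The infimum need not be attained.

A function $f$ is *separable-convex* if $f(x)=\sum_v\varphi_v(x(v))$, where each $\varphi_v$ is *convex*. This means that $\operatorname{dom}\varphi_v$ is an interval of integers and $\varphi_v(t-1)+\varphi_v(t+1)\ge2\varphi_v(t)$ for all $t$.

**Remark 2.1** These definitions agree with those of [12]. The condition (LF2) required there of $f^0$ holds automatically. The interval condition on $\operatorname{dom}\varphi_v$ is implicit there, and (C) needs it, as the indicator function of $\{0,3\}$ shows. □

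One more term will be convenient. For $y,z\in\mathbf Z^V$, an *inner pair* of $(y,z)$ is a pair of integral vectors $(y',z')$ with
$$y',z'\in[y\wedge z,\,y\vee z],\qquad y'+z'=y+z.$$
It is *proper* if $y'(v)$ lies strictly between $y(v)$ and $z(v)$ for some $v$. A function $\varphi$ of one variable is convex if and only if $\varphi(s')+\varphi(t')\le\varphi(s)+\varphi(t)$ for every inner pair $(s',t')$ of every $(s,t)$. We call $f$ *ultramodular* (cf. [6]) if
$$f(y)+f(z)\le f(a)+f(b)\quad\text{whenever }a\le b\text{ and }(y,z)\text{ is an inner pair of }(a,b).\tag{2.4}$$
An ultramodular function is supermodular, since $(y,z)$ is an inner pair of $(y\wedge z,y\vee z)$.

## 3 Relationship among the Function Classes

We begin with the link to Miller's notion, which is immediate (see [2] and [12, Theorem 3.3]).

**Theorem 3.1** *Integral convexity implies discrete convexity and convex-extendibility.*

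*Proof.* For $x=\alpha y+(1-\alpha)z$ we have $\min_{\mathrm N_0(x)}f\le\tilde f(x)\le\alpha f(y)+(1-\alpha)f(z)$. Moreover, $\tilde f$ is a closed convex extension of $f$. □

The next theorem contains [12, Theorem 3.8].

**Theorem 3.2** *A finite sum of M♮-convex functions is ultramodular, and hence supermodular.*

Statements (A) and (B) read as follows.

**Theorem 3.3** ([12, Theorem 3.9]) *Every M₂♮-convex function is integrally-convex.*

**Theorem 3.4** ([12, Theorem 3.12]) *Every L₂♮-convex function is integrally-convex.*

The easy half of (C) rests on a known fact.

**Lemma 3.5** ([12, Lemma 3.16]) *Separable convexity implies M♮-convexity and L♮-convexity.*

The zero function and the indicator function $\delta$ of $\{\mathbf 0\}$ are separable-convex, and $f=f+0=f\Box\delta$. Thus M♮-convex functions are M₂♮-convex and L♮-convex functions are L₂♮-convex, so Theorems 3.3 and 3.4 cover them as well. This also gives (i) ⇒ (ii) ⇒ (iii) in the following theorem.

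**Theorem 3.6** ([12, Theorem 3.17]) *For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ the following are equivalent.*

(i) *$f$ is separable-convex.*

(ii) *$f$ is M♮-convex and L♮-convex.*

(iii) *$f$ is M₂♮-convex and L₂♮-convex.*

The remaining implication (iii) ⇒ (i) follows from Theorem 3.2 and a more general statement.

**Theorem 3.7** *If an ultramodular function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is a convolution of finitely many submodular functions, then it is separable-convex.*

## 4 Proofs

### 4.1 A Criterion for Integral Convexity

**Lemma 4.1** *A function $f$ is integrally-convex if and only if $\tilde f(m(\mu))\le\mathrm E_\mu f$ for every distribution $\mu$ on $\operatorname{dom}f$.*

*Proof.* Necessity is Jensen's inequality. For sufficiency, let $\mu'$ and $\mu''$ attain (2.1) at points $x',x''\in\operatorname{dom}\tilde f$, and apply the hypothesis to $\alpha\mu'+(1-\alpha)\mu''$. □

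**Lemma 4.2** *Suppose that any $y,z\in\operatorname{dom}f$ with $\|y-z\|_\infty\ge2$ have a proper inner pair $(y',z')$ with $f(y')+f(z')\le f(y)+f(z)$. Then $f$ is integrally-convex.*

*Proof.* Let $\mu$ be a distribution on $\operatorname{dom}f$, and let $B$ be a bounded box containing its support. The distributions $\nu$ on the finite set $B\cap\operatorname{dom}f$ with $m(\nu)=m(\mu)$ and $\mathrm E_\nu f\le\mathrm E_\mu f$ form a nonempty compact set. Choose one that minimizes $\mathrm E_\nu\|\cdot\|^2$.

Suppose that $y,z\in\operatorname{supp}\nu$ and $\|y-z\|_\infty\ge2$. Move mass $\min\{\nu(y),\nu(z)\}$ from $y$ to $y'$, and the same mass from $z$ to $z'$. The new distribution belongs to the same compact set. Since the inner pair is proper, $\|y'\|^2+\|z'\|^2<\|y\|^2+\|z\|^2$, which contradicts the choice of $\nu$.

Hence (2.3) applies to $\nu$, and $\tilde f(m(\mu))\le\mathrm E_\nu f\le\mathrm E_\mu f$. Now use Lemma 4.1. □

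### 4.2 Proof of Theorem 3.2

Condition (2.4) is preserved by sums, so let $f$ be M♮-convex. Let $a\le b$ be points of $\operatorname{dom}f$ with $a(u)<b(u)$. The only coordinate in which $\hat b$ is smaller than $\hat a$ is $0$. Thus (M-EXC) for the lift gives
$$f(a+\chi_u)+f(b-\chi_u)\le f(a)+f(b).\tag{4.1}$$
In particular $a+\chi_u\in\operatorname{dom}f$. By repetition, $f$ is finite at all integral points of $[a,b]$.

Let $(y,z)$ be an inner pair of $(a,b)$, and put $t=z-a=b-y\ge\mathbf 0$. If $x$ and $x+\chi_u$ are integral points of $[a,y]$, then (4.1) applied to $x$ and $x+\chi_u+t$ yields
$$f(x+t)-f(x)\le f(x+\chi_u+t)-f(x+\chi_u).$$
Following an increasing path from $a$ to $y$, we obtain $f(z)-f(a)\le f(b)-f(y)$, which is (2.4). □

### 4.3 Proof of Theorem 3.3

We treat M-convex functions first and pass to M♮-convex functions at the end.

**Lemma 4.3** *An M-convex function is integrally-convex.*

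*Proof.* If $y(u)\ge z(u)+2$, the pair supplied by (M-EXC) is a proper inner pair of $(y,z)$. Hence Lemma 4.2 applies. □

For $x\in\mathbf R^V$ put
$$F(x)=\{v\mid x(v)\notin\mathbf Z\},\qquad H(x)=\Big\{d\in\mathbf R^V\ \Big|\ d=0\text{ outside }F(x),\ \sum_v d(v)=0\Big\}.$$

**Lemma 4.4** *Let $h$ be M-convex and $x\in\operatorname{dom}\tilde h$. Let $D$ be the set of $d\in H(x)$ such that*
$$\tilde h(x+\varepsilon d)+\tilde h(x-\varepsilon d)\le2\tilde h(x)\quad\text{for all sufficiently small }\varepsilon>0.\tag{4.2}$$
*Then $D$ is a linear subspace of dimension at least $|F(x)|/2$.*

*Proof.* The set $D$ contains $\mathbf 0$ and is closed under scalar multiplication. It is closed under midpoints because $\tilde h$ is convex. So it is a subspace.

Let $\mu$ attain the minimum (2.1) for $\tilde h(x)$, and let $u\in F(x)$. Since $x(u)\notin\mathbf Z$, there are $y,z\in\operatorname{supp}\mu$ with $y(u)>z(u)$. Take $v$ from (M-EXC) and put $d=\chi_v-\chi_u$. The points $y,z\in\mathrm N_0(x)$ differ at $v$, so $v\in F(x)$ and $d\in H(x)$.

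For small $\varepsilon>0$, move mass $\varepsilon$ in $\mu$ either from $y$ to $y+d$, or from $z$ to $z-d$. Lemmas 4.1 and 4.3, applied to these two distributions, give
$$\tilde h(x+\varepsilon d)\le\tilde h(x)+\varepsilon\,\big(h(y+d)-h(y)\big),$$
$$\tilde h(x-\varepsilon d)\le\tilde h(x)+\varepsilon\,\big(h(z-d)-h(z)\big).$$
Adding these and using (M-EXC), we get $d\in D$.

Thus $D$ contains a family of vectors whose two-element supports cover $F(x)$. A maximal linearly independent subfamily has the same span, so its supports still cover $F(x)$. It therefore has at least $|F(x)|/2$ members. □

**Lemma 4.5** *If $h=h_1+h_2$ with $h_1,h_2$ M-convex, then $\tilde h=\tilde h_1+\tilde h_2$. In particular, $h$ is integrally-convex.*

*Proof.* Put $g=\tilde h_1+\tilde h_2$. This function is lower semicontinuous, and it is convex by Lemma 4.3. We have $g\le\tilde h$ by (2.1). For the reverse inequality, fix $x\in\operatorname{dom}g$ and an affine function $\ell$ with $\ell\le h$ on $\mathrm N_0(x)$. By (2.2) it suffices to show $\ell(x)\le g(x)$.

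The minimizers of $g-\ell$ over $C=[\lfloor x\rfloor,\lceil x\rceil]$ form a nonempty compact set. Let $w$ be a minimizer of largest norm, and suppose that $k=|F(w)|\ge1$. Lemma 4.4, applied to $h_1$ and $h_2$ at $w$, gives two subspaces of $H(w)$ of dimension at least $k/2$. Since $\dim H(w)=k-1$, they share a vector $d\ne\mathbf 0$.

For small $\varepsilon>0$ the points $w\pm\varepsilon d$ lie in $C$, because $d$ changes only non-integral coordinates of $w$. Adding (4.2) for $h_1$ and $h_2$ shows that both points minimize $g-\ell$ over $C$. One of them has larger norm than $w$, a contradiction.

Hence $w\in\mathrm N_0(x)$, and
$$g(x)-\ell(x)\ge g(w)-\ell(w)=h(w)-\ell(w)\ge0.\qquad\square$$

Now let $f$ be M₂♮-convex. Its lift $h$ is a sum of two M-convex functions, so $h$ is integrally-convex by Lemma 4.5. Let $\mu$ be a distribution on $\operatorname{dom}f$ with mean $x$. Lemma 4.1, applied to the image of $\mu$ under $y\mapsto\hat y$, gives $\tilde h(\hat x)\le\mathrm E_\mu f$.

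Take a distribution attaining $\tilde h(\hat x)$ in (2.1) and delete coordinate $0$. The result is a distribution on $\mathrm N_0(x)$ with mean $x$, under which $f$ has expectation $\tilde h(\hat x)$. Hence $\tilde f(x)\le\mathrm E_\mu f$, and $f$ is integrally-convex by Lemma 4.1. □

### 4.4 Proof of Theorem 3.4

**Lemma 4.6** ([3]) *If $h$ is L♮-convex and $c=(y+z)/2$ with $y,z\in\mathbf Z^V$, then*
$$h(\lceil c\rceil)+h(\lfloor c\rfloor)\le h(y)+h(z).$$

*Proof.* By submodularity we may replace $(y,z)$ by $(y\vee z,y\wedge z)$, and so assume $y\ge z$. Suppose that $k=\|y-z\|_\infty\ge2$, and put $A=\{v\mid y(v)-z(v)=k\}$. Submodularity of $h^0$ at the points $(0,y)$ and $(k-1,\,z+(k-1)\mathbf 1)$ gives
$$h(y-\chi_A)+h(z+\chi_A)\le h(y)+h(z).$$
The new pair has the same sum, is still ordered, and has $\ell_\infty$-distance less than $k$. Repeating, we reach an ordered pair at distance at most one, which must be $(\lceil c\rceil,\lfloor c\rfloor)$. □

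Let $f=f_1\Box f_2$ with $f_1,f_2$ L♮-convex, and let $y,z\in\operatorname{dom}f$ satisfy $\|y-z\|_\infty\ge2$. For any integral decompositions $y=y_1+y_2$ and $z=z_1+z_2$, put $c_i=(y_i+z_i)/2$ and
$$y'=\lceil c_1\rceil+\lfloor c_2\rfloor,\qquad z'=\lfloor c_1\rfloor+\lceil c_2\rceil .$$
Then $y'+z'=y+z$. In each coordinate of $y'$ or $z'$, one rounding error lies in $[0,1/2]$ and the other in $[-1/2,0]$. So both points are within $\ell_\infty$-distance $1/2$ of $(y+z)/2$, and they form a proper inner pair of $(y,z)$. By the definition of convolution and Lemma 4.6,
$$f(y')+f(z')\le\sum_{i=1}^2\big(f_i(\lceil c_i\rceil)+f_i(\lfloor c_i\rfloor)\big)\le f_1(y_1)+f_2(y_2)+f_1(z_1)+f_2(z_2).$$

The pair $(y,z)$ has only finitely many proper inner pairs. The one minimizing $f(y')+f(z')$ satisfies this bound for all decompositions at once. Taking the infimum over decompositions gives $f(y')+f(z')\le f(y)+f(z)$, and Lemma 4.2 applies. □

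### 4.5 Proofs of Lemma 3.5 and Theorem 3.7

*Proof of Lemma 3.5.* Let $f$ be separable-convex. Summing over coordinates shows that passing from any pair to an inner pair does not increase the sum of the two values of $f$.

Consider (M-EXC) for the lift. Some $v$ with $\hat y(v)<\hat z(v)$ exists, since both vectors have coordinate sum zero. Any such $v$ produces an inner pair of $(y,z)$ after coordinate $0$ is deleted. Hence $f$ is M♮-convex.

For integers $\alpha\le\beta$, the pair $((y\wedge z)-\alpha\mathbf 1,\ (y\vee z)-\beta\mathbf 1)$ is an inner pair of $(y-\alpha\mathbf 1,\ z-\beta\mathbf 1)$. Hence $f^0$ is submodular, and $f$ is L♮-convex. □

*Proof of Theorem 3.7.* Let $f=g_1\Box\cdots\Box g_k$ with each $g_j$ submodular. Given integral decompositions $y=\sum_jy_j$ and $z=\sum_jz_j$, put
$$a=\sum_j(y_j\wedge z_j),\qquad b=\sum_j(y_j\vee z_j).$$
Then $a\le y\wedge z\le y\vee z\le b$ and $a+b=y+z$, so $(y\wedge z,y\vee z)$ is an inner pair of $(a,b)$. Using (2.4), the definition of convolution, and submodularity in turn, we get
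$$\begin{aligned}f(y\wedge z)+f(y\vee z)&\le f(a)+f(b)\\&\le\sum_j\big(g_j(y_j\wedge z_j)+g_j(y_j\vee z_j)\big)\le\sum_jg_j(y_j)+\sum_jg_j(z_j).\end{aligned}$$
Taking the infimum over decompositions shows that $f$ is submodular. It is also supermodular, so in $\mathbf R\cup\{+\infty\}$ we have
$$f(y)+f(z)=f(y\wedge z)+f(y\vee z)\qquad(y,z\in\mathbf Z^V).\tag{4.3}$$

If $\operatorname{dom}f=\emptyset$, the conclusion is trivial. Otherwise, translate and subtract a constant so that $f(\mathbf 0)=0$. This preserves (2.4) and (4.3). By (4.3), $f(x)=f(x\vee\mathbf 0)+f(x\wedge\mathbf 0)$. Again by (4.3), $f(y+z)=f(y)+f(z)$ whenever $y$ and $z$ have disjoint supports and are both nonnegative or both nonpositive. Therefore
$$f(x)=\sum_{v\in V}\varphi_v(x(v)),\qquad\text{where }\varphi_v(t)=f(t\chi_v).$$
Each $\varphi_v$ is convex, by (2.4) along the $v$-th axis. □

This also completes the proof of Theorem 3.6.

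## References

[1] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 69–87 (1970).

[2] P. Favati and F. Tardella, "Convexity in nonlinear integer programming," *Ricerca Operativa* **53**, 3–44 (1990).

[3] S. Fujishige and K. Murota, "Notes on L-/M-convex functions and the separation theorems," *Mathematical Programming* **88**, 129–146 (2000).

[4] Y. Kobayashi, K. Murota and R. Weismantel, "Cone superadditivity of discrete convex functions," METR 2009-30, University of Tokyo (2009).

[5] L. C. Lau, R. Ravi and M. Singh, *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, Cambridge (2011).

[6] M. Marinacci and L. Montrucchio, "Ultramodular functions," *Mathematics of Operations Research* **30**, 311–332 (2005).

[7] B. L. Miller, "On minimizing nonseparable functions defined on the integers with an inventory application," *SIAM Journal on Applied Mathematics* **21**, 166–185 (1971).

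[8] S. Moriguchi and K. Murota, "Note on the polyhedral description of the Minkowski sum of two L-convex sets," arXiv:2110.10445 (2021).

[9] S. Moriguchi and K. Murota, "Inclusion and intersection relations between fundamental classes of discrete convex functions," arXiv:2111.07240 (2021).

[10] S. Moriguchi, K. Murota, A. Tamura and F. Tardella, "Discrete midpoint convexity," arXiv:1708.04579 (2017).

[11] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia (2003).

[12] K. Murota and A. Shioura, "Relationship of M-/L-convex functions with discrete convex functions by Miller and by Favati–Tardella," RIMS Preprint No. 1239, Kyoto University (1999).

[13] K. Murota and A. Tamura, "Recent progress on integrally convex functions," arXiv:2211.10912 (2022).
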